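# Krylov Subspace Methods for Perron-Frobenius Operators without Resolvent or Stability Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krylov subspace methods estimate the Perron-Frobenius operator of a noisy nonlinear system from the kernel mean embeddings of successive distributions. The convergence theorem for the shift-invert Arnoldi method assumes that the operator has a resolvent, that the Krylov subspaces fill the space, and that the approximations are stable. In this paper, we develop two minimal residual methods that use positivity in place of the resolvent and stability. The first converges for closable operators whenever the Krylov subspaces approximate the graph, and hence under the known assumptions with stability deleted. The second applies to every continuous system under a condition on the data alone. Both converge locally uniformly and for all powers of the operator. For Gaussian noise, we verify the condition for generic bounded continuous maps in every dimension. For monotone scalar systems started outside their range, we determine the optimal rate of convergence. On these same systems, we prove that the Arnoldi and shift-invert Arnoldi methods with the Gaussian kernel diverge exponentially, whatever the shift.

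## 1. Introduction

A nonlinear dynamical system moves probability distributions linearly. Once the distributions are embedded in a reproducing kernel Hilbert space (RKHS), this motion is described by a Perron-Frobenius operator $K$, and successive distributions span a Krylov subspace of $K$. Numerical linear algebra can then be used to predict a system whose equations are unknown (Kawahara, 2016; Klus et al., 2020; Hashimoto et al., 2020).

However, $K$ is often unbounded. Hashimoto et al. (2020) introduced a shift-invert Arnoldi method for this case. Their Proposition 12 proves convergence under three assumptions: a resolvent exists, the Krylov subspaces become dense, and the approximations obey a stability bound. They left open the problem of finding conditions that ensure the last one.

In this paper, we remove the resolvent and stability assumptions and strengthen the conclusion. We keep the Krylov data and replace the projection by a convex minimization over probability measures. Our results are as follows.

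- For closable $K$, the estimates converge as soon as the Krylov subspaces approximate the graph of $K$ (Theorem 6). In particular, the first two of the three assumptions suffice (Corollary 7).
- For every continuous system, closable or not, they converge under a condition that involves only the data (Theorem 9). Under a minorization, this condition is necessary for the data to determine the transition kernel (Proposition 10).
- For Gaussian noise, the condition holds for generic bounded continuous maps (Proposition 13). It also holds for all bounded continuous nonconstant monotone maps of the line, with suitable Gaussian initial laws. If such a map is $\alpha$-Hölder, the error after $S$ steps is $O(S^{-\alpha/2})$, which is optimal among $\alpha$-Hölder transition kernels (Theorem 16).
- A change of method is unavoidable. On these monotone systems, both Arnoldi methods with the Gaussian kernel diverge exponentially, although the Krylov subspaces are dense (Theorem 17).

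Section 2 recalls the setting and the known theorems. Section 3 collects properties of $K$, and Section 4 develops the methods. Section 5 treats Gaussian noise, Section 6 compares the methods with existing ones, and Section 7 concludes. Appendix A contains the deferred proofs.

**Notations.** The state space $\mathcal X$ is locally compact, second countable and Hausdorff, with a compatible metric $\Delta\le1$. On $\mathbb R^d$ we take $\Delta(x,y)=\min\{1,|x-y|\}$. The finite complex Borel measures form $\mathcal M(\mathcal X)$, with total variation norm $\|\cdot\|_{\rm TV}$, and the probability measures form $\mathcal P(\mathcal X)$. We write $\mu(f)=\int f\,d\mu$, and $\rho^\pm$ for the positive and negative parts of a real measure. The density of $\mathcal N(0,\sigma^2I)$ is $g_\sigma$. Positive constants $C,c$ may depend on the system and the kernel, and may change from line to line.

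## 2. Background

### 2.1 Transfer operators

Our model is
$$x_{t+1}=h(x_t)+\xi_t,\tag{1}$$
where the $\xi_t$ are i.i.d. and independent of $x_0$. Its transition kernel $p(x,\cdot)$ is the law of $h(x)+\xi_0$. We allow $p$ to be any Markov kernel on $\mathcal X$, and put
$$T\mu=\int p(x,\cdot)\,d\mu(x),\qquad Uf(x)=\int f(y)\,p(x,dy).$$
We call $p$ *Feller* if $x\mapsto p(x,\cdot)$ is weakly continuous. For system (1), this holds whenever $h$ is continuous.

Let $k$ be a bounded continuous positive-definite kernel, scaled so that $k(x,x)\le1$, with RKHS $\mathcal H_k$ and feature map $\phi$. We assume that $k$ is $c_0$-universal, that is, $\mathcal H_k$ is a dense subspace of $C_0(\mathcal X)$. The embedding $\Phi\mu=\int\phi\,d\mu$ is then injective. It satisfies $\|\Phi\mu\|_k\le\|\mu\|_{\rm TV}$, and $\langle f,\Phi\mu\rangle_k=\mu(f)$ for real $\mu$.

**Definition 1** (Hashimoto et al., 2020). The Perron-Frobenius operator of $p$ has domain $\Phi(\mathcal M(\mathcal X))$ and is given by $K\Phi\mu=\Phi T\mu$.

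We write $m(x)=K\phi(x)$. Thus $\|m(x)\|_k\le1$ and $K\Phi\mu=\int m\,d\mu$.

### 2.2 Unbounded linear operators

A densely defined operator is *closable* if the closure of its graph is the graph of an operator. This is equivalent to the density of the domain of its adjoint. An operator with a bounded, everywhere defined resolvent is closed. A closable operator need not have a resolvent, even after passing to its closure.

### 2.3 Krylov subspace methods

The data at step $S$ are probability measures $\mu_0,\dots,\mu_S$ with $\mu_{t+1}=T\mu_t$. Put
$$\mathcal E_S=\operatorname{Span}\{\mu_0,\dots,\mu_{S-1}\},\qquad \mathcal V_S=\Phi(\mathcal E_S).$$
Then $\mathcal V_S$ is the Krylov subspace of $K$ and $\Phi\mu_0$. The $\mu_t$ may be the laws of an ensemble at successive times. They may also be limits of time averages, as in Hashimoto et al. (2020), in which case they depend on $S$. Theorems 6 and 9 allow such dependence.

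The Arnoldi approximation is $P_SKP_S$, where $P_S$ is the orthogonal projection onto $\mathcal V_S$. For the shift-invert method, fix $\gamma\in\mathbb C$ and let the columns of $Q_S$ be an orthonormal basis of $(\gamma I-K)\mathcal V_S$. The approximation is
$$K_S^{\rm SIA}=Q_S(\gamma\mathbf I-\mathbf L_S^{-1})Q_S^*,\quad\text{where}\quad \mathbf L_SQ_S^*(\gamma I-K)z=Q_S^*z\quad(z\in\mathcal V_S).\tag{2}$$
It is defined when $\gamma I-K$ is injective on $\mathcal V_S$ and the matrix $\mathbf L_S$ is invertible.

Hashimoto et al. (2020, Proposition 10) prove that the Arnoldi method converges if $K$ is bounded and $P_S\to I$ strongly. Their Proposition 12 gives $K_S^{\rm SIA}v\to Kv$ for all $v\in\Phi(\mathcal M(\mathcal X))$ under the following assumptions:

- **(H1)** $\gamma$ is not in the spectrum of $K$.
- **(H2)** $Q_SQ_S^*\to I$ strongly.
- **(H3)** $\|K_S^{\rm SIA}(\gamma I-K)^{-1}\|\,\|Q_SQ_S^*u-u\|_k\to0$ for every $u\in\mathcal H_k$.

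## 3. Perron-Frobenius Operators on Embedded Probability Measures

Our substitute for (H3) is the following known fact (see Simon-Gabriel et al., 2023).

**Lemma 2.** *For $\nu_n,\nu\in\mathcal P(\mathcal X)$, the following are equivalent: $\nu_n\to\nu$ weakly; $\Phi\nu_n\to\Phi\nu$ in norm; $\Phi\nu_n\to\Phi\nu$ weakly in $\mathcal H_k$.*

In particular, $p$ is Feller if and only if $m$ is continuous. The next lemma describes how restrictive the operator-theoretic assumptions are.

**Lemma 3.**

1. *If $K$ is closable, then $p$ is Feller.*
2. *For system (1) on $\mathbb R^d$ with bounded $h$, the operator $K$ is not closable.*
3. *If $K$ is closed, then $\mathcal X$ is finite.*

By part 3, (H1) can hold literally only on a finite state space. We therefore read it in the weaker sense that $K$ has a closure $\overline K$ whose spectrum omits $\gamma$. By part 2, even this excludes every bounded $h$ on $\mathbb R^d$.

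## 4. Minimal Residual Krylov Methods for Perron-Frobenius Operators in RKHSs

To predict from a state $x$, we look for a combination of $\mu_0,\dots,\mu_{S-1}$ that resembles $\delta_x$ and whose image is close to a probability measure. Resemblance is measured by one of two discrepancies:
$$D_1(x,\rho)=\|\phi(x)-\Phi\rho\|_k,$$
$$D_2(x,\rho)=|\rho(\mathcal X)-1|+\rho^-(\mathcal X)+\int\Delta(x,y)\,d\rho^+(y).$$
Coefficients are complex when we use $D_1$ and real when we use $D_2$.

**Definition 4.** For $D\in\{D_1,D_2\}$, $\mathbf c=(c_0,\dots,c_{S-1})$ and $\nu\in\mathcal P(\mathcal X)$, let
$$J_S(x,\mathbf c,\nu)=D\Big(x,\sum_{t<S}c_t\mu_t\Big)+\Big\|\Phi\nu-\sum_{t<S}c_t\Phi\mu_{t+1}\Big\|_k.\tag{3}$$
For each $x$, choose $(\mathbf c,\nu)$ whose value is within $1/S$ of the infimum, and set $p_S(x,\cdot)=\nu$. The estimate $K_S$ is the Perron-Frobenius operator of $p_S$. We write $m_S(x)=K_S\phi(x)$.

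The objective (3) is convex in $(\mathbf c,\nu)$, uses only the data, and contains no shift or regularization parameter. It is continuous in $(x,\mathbf c,\Phi\nu)$. Taking the first admissible pair from a fixed countable dense list therefore makes $p_S$ a Borel kernel, as we shall assume.

We say that $K_S$ *converges to* $K$ if
$$\begin{aligned}&\sup_{x\in B}\|K_S\phi(x)-K\phi(x)\|_k\to0&&\text{for every compact }B\subseteq\mathcal X,\\&\|K_S^jv-K^jv\|_k\to0&&\text{for every }j\ge1,\ v\in\Phi(\mathcal M(\mathcal X)).\end{aligned}\tag{4}$$
The conclusion of the known theorems is the second line with $j=1$.

**Lemma 5.** *If $p$ is Feller and $m_S(x_S)\to m(x)$ whenever $x_S\to x$, then (4) holds.*

### 4.1 Method for closable operators

**Theorem 6.** *Assume that $K$ is closable, and that for each $x\in\mathcal X$ there are $z_S\in\mathcal V_S$ with $z_S\to\phi(x)$ and $Kz_S\to K\phi(x)$. Then the estimates with $D=D_1$ converge to $K$.*

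**Proof.** Let $x_S\to x$. First, testing (3) with the coefficients of $z_S$ and with $\nu=p(x,\cdot)$ gives
$$\inf J_S(x_S,\cdot,\cdot)\le\|\phi(x_S)-z_S\|_k+\|m(x)-Kz_S\|_k\to0.$$

Second, consider any pairs with $J_S(x_S,\mathbf c_S,\nu_S)\to0$, and let $y_S\in\mathcal V_S$ have coefficients $\mathbf c_S$. Then $y_S\to\phi(x)$ and $\Phi\nu_S-Ky_S\to0$. For $f$ in the domain of $K^*$,
$$\langle\Phi\nu_S-m(x),f\rangle_k=\langle\Phi\nu_S-Ky_S,f\rangle_k+\langle y_S-\phi(x),K^*f\rangle_k\to0.$$
These $f$ are dense and $\|\Phi\nu_S\|_k\le1$, so $\Phi\nu_S\to m(x)$ weakly. The limit embeds a probability measure. By Lemma 2, the convergence is in norm.

The two steps give $m_S(x_S)\to m(x)$, and Lemmas 3 and 5 give (4). ∎

**Corollary 7.** *Under (H1) and (H2) alone, the estimates with $D=D_1$ converge to $K$. They also converge if $K$ is bounded and $P_S\to I$ strongly.*

**Proof.** In the first case, put $z_S=(\gamma I-\overline K)^{-1}Q_SQ_S^*(\gamma I-K)\phi(x)$. It lies in $\mathcal V_S$ because the range of $Q_S$ is $(\gamma I-K)\mathcal V_S$. By (H2), $(\gamma I-K)z_S\to(\gamma I-K)\phi(x)$. By (H1), $z_S\to\phi(x)$, and hence $Kz_S\to K\phi(x)$. In the second case, take $z_S=P_S\phi(x)$. ∎

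**Remark 8.** Corollary 7 is false for the shift-invert Arnoldi method. Let $\mathcal X=\mathbb Z$, $h(x)=x+1$, $\xi_t=0$ and $\mu_t=\delta_t$, and take
$$k(x,y)=\int_0^{2\pi}e^{i(x-y)\theta}w(\theta)\,d\theta,\qquad w(\theta)\propto e^{-1/|\sin\theta|}.$$
This kernel is $c_0$-universal by the Riemann-Lebesgue lemma and the uniqueness of Fourier series. The operator $\overline K$ is multiplication by $e^{i\theta}$ in $L^2(w)$, so (H1) holds for $\gamma=0$. Since $\int\log w=-\infty$, Szegő's theorem shows that the $e^{it\theta}$, $t\ge1$, span a dense subspace. This is (H2).

On the other hand, even and odd powers of $e^{i\theta}$ are orthogonal. For odd $S$, the space $\mathcal V_S$ contains one more even power than $K\mathcal V_S$. Thus $Q_S^*z=0$ for some nonzero $z\in\mathcal V_S$, and $\mathbf L_S$ is singular at every odd step.

### 4.2 Method for non-closable operators

We now impose approximate positivity on the input as well. Define
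$$r_S(x)=\inf\{D_2(x,\rho):\rho\in\mathcal E_S\text{ real}\}.$$
This number is at most $1$ and is determined by the data. From the definition of $D_2$ and the inequality $\rho^+(\mathcal X)\le1+D_2(x,\rho)$, we have
$$|D_2(x,\rho)-D_2(x,\rho')|\le2\|\rho-\rho'\|_{\rm TV},\tag{5}$$
$$D_2(x',\rho)\le D_2(x,\rho)+(1+D_2(x,\rho))\Delta(x,x').\tag{6}$$

**Theorem 9.** *Let $p$ be Feller and $D=D_2$.*

1. *If $r_S(x)\to0$ for every $x$, then $K_S$ converges to $K$.*
2. *Fix $x$. Let $\omega$ be concave and nondecreasing on $[0,\infty)$, with $\|m(y)-m(x)\|_k\le\omega(\Delta(x,y))$ for all $y$. Then, with $e_S=3r_S(x)+1/S$,*
$$\|K_S\phi(x)-K\phi(x)\|_k\le2e_S+(1+e_S)\,\omega(e_S).\tag{7}$$

**Proof.** Let $\rho$ be real and put $e=D_2(x,\rho)$. The total variation distance from $\rho$ to $\mathcal P(\mathcal X)$ is at most $\rho^-(\mathcal X)+|\rho^+(\mathcal X)-1|\le2e$. Since $T$ is a contraction that preserves $\mathcal P(\mathcal X)$,
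$$\inf J_S(x,\cdot,\cdot)\le3r_S(x).\tag{8}$$
Next, write
$$K\Phi\rho-m(x)=(\rho(\mathcal X)-1)m(x)-\int(m-m(x))\,d\rho^-+\int(m-m(x))\,d\rho^+.$$
The first two terms together have norm at most $2e$. For the third, add mass at $x$ until $\rho^+$ has mass $1+e$, and apply Jensen's inequality. We obtain
$$\|K\Phi\rho-m(x)\|_k\le2e+(1+e)\omega(e).\tag{9}$$
By (8), the selected pair has $J_S\le e_S$. Thus (9) and the triangle inequality give (7).

For part 1, let $x_S\to x$. First, (6) and (8) give $\inf J_S(x_S,\cdot,\cdot)\to0$. Second, suppose $J_S(x_S,\mathbf c_S,\nu_S)\to0$, and let $\rho_S\in\mathcal E_S$ have coefficients $\mathbf c_S$. By (6), $D_2(x,\rho_S)\to0$. As $m$ is bounded and continuous at $x$, we can choose $\omega$ with $\omega(0+)=0$. Then (9) gives $K\Phi\rho_S\to m(x)$, so $\Phi\nu_S\to m(x)$. Lemma 5 now applies. ∎

The method does not need to know $\omega$. To examine the condition $r_S(x)\to0$, we use the following minorization:
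$$\text{there is a real measure }\zeta\ne0\text{ with }\zeta(\mathcal X)=0\text{ and }|\zeta|\le p(y,\cdot)\text{ for all }y.\tag{10}$$
For Gaussian noise and $|h|\le R$, one can take the density $\operatorname{sign}(z_1)\min_{|b|\le R}g_\sigma(z-b)$.

**Proposition 10.** *Let $\mu_t=T^t\mu_0$ be a fixed sequence, and assume (10). If $r_S(x)\not\to0$, then another Markov kernel generates the same infinite sequence, and its operator $K'$ satisfies $\|K'\phi(y)-K\phi(y)\|_k\ge c>0$ throughout a neighborhood of $x$.*

**Proof.** The sequence $r_S(x)$ decreases to some $r>0$. Let $B=\{y:\Delta(x,y)<r/2\}$ and $\lambda=\delta_x+\sum_t2^{-t}\mu_t$. By (5), every probability measure on $B$ is at distance at least $r/4$ from the real span of all the $\mu_t$.

Separate this span from the probability densities on $B$ in $L^1(\lambda)$. We get a real Borel function $f$ with $|f|\le1$, $\mu_t(f)=0$ for all $t$, and $f\ge r/4$ almost everywhere on $B$. After a change on a null set, the last inequality holds on all of $B$. The kernel $p'(y,\cdot)=p(y,\cdot)+f(y)\zeta$ has the required properties. ∎

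Thus, for a Feller kernel satisfying (10), the method converges whenever the data determine $p$ among Markov kernels, even if only on a dense set of states. The competing kernel $p'$ is not asserted to be Feller.

### 4.3 Computation with finite data

Let $\mu_t=T^t\mu_0$ be fixed, and let $\mu_{t,N}\in\mathcal P(\mathcal X)$ be estimates of $\mu_t$. Measure their errors by $\|\Phi(\mu_{t,N}-\mu_t)\|_k$ for $D_1$, and by $\|\mu_{t,N}-\mu_t\|_{\rm TV}$ for $D_2$.

**Proposition 11.** *Let $S_N\to\infty$ at any speed. Suppose that, for all large $N$ and all $t\le S_N$, the errors are at most given numbers $\epsilon_{t,N}$, where $\epsilon_{t,N}\to0$ for each $t$. In Definition 4 with $S=S_N$, replace $\mu_t$ by $\mu_{t,N}$ and add the penalty*
$$\pi_N(\mathbf c)=\sum_{t<S_N}(2\epsilon_{t,N}+\epsilon_{t+1,N})|c_t|.$$
*Under the assumptions of Theorem 6, or of part 1 of Theorem 9, the resulting estimates converge to $K$ as $N\to\infty$.*

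**Proof.** By the triangle inequality and (5), the new objective $\hat J_N$ satisfies
$$J_{S_N}\le\hat J_N\le J_{S_N}+2\pi_N.$$
Let $x_N\to x$ and $\eta>0$. Fix $S$ and a pair with $J_S(x,\mathbf c,\nu)<\eta$, and extend $\mathbf c$ by zeros. Since $\pi_N(\mathbf c)\to0$, we have $\limsup_N\inf\hat J_N(x_N,\cdot,\cdot)\le\eta$. Hence $J_{S_N}$ tends to zero along the pairs selected at $x_N$. The second step in the proof of the relevant theorem, followed by Lemma 5, gives the result. ∎

**Remark 12.** Suppose we have $N$ independent samples of each $\mu_t$. No pairing or independence across times is needed.

For $D_1$, the empirical measure has expected error at most $N^{-1/2}$. Changing one sample changes the error by at most $2/N$. By McDiarmid's inequality, the error exceeds
$$\epsilon_{t,N}=N^{-1/2}+2\sqrt{\log((t+2)N)/N}$$
with probability at most $((t+2)N)^{-2}$. By the Borel-Cantelli lemma, Proposition 11 applies almost surely.

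For $D_2$, suppose each $\mu_t$ is a mixture of translates of $g_\sigma$ with centers in a fixed ball of $\mathbb R^d$, as in the next section. Convolve the empirical measure with $g_b$, where $b=N^{-1/(d+2)}$. Uniformly in $t$, the $L^1$ bias is $O(b)$ and the integrated standard deviation is $O((Nb^d)^{-1/2})$. The same argument therefore applies with $N^{-1/(d+3)}$ in place of $N^{-1/2}$.

## 5. Convergence for Systems with Gaussian Noise

We now verify the condition of Theorem 9 for system (1) with bounded continuous $h$ and $\xi_t\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$. By Lemma 3, (H1) fails for all these systems. The data are the laws $\mu_t=T^t\mu_0$. Limits of periodic time averages cannot be used here, because they all equal the stationary law.

### 5.1 Generic systems

**Proposition 13.** *Fix $d\ge1$, $\sigma>0$ and $\mu_0\in\mathcal P(\mathbb R^d)$. For all $h$ in a dense $G_\delta$ subset of $C_b(\mathbb R^d,\mathbb R^d)$, with the supremum norm, the span of $\mu_1,\mu_2,\dots$ is dense in $L^1(\mathbb R^d)$. For these $h$ and every kernel $k$ as in Section 2, the estimates with $D=D_2$ converge to $K$.*

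### 5.2 Monotone systems

We consider the following setting, of which $h=\tanh$ with $a=-1$ is an example.

**(Mon)** $\mathcal X=\mathbb R$ and $\sigma>0$. The map $h$ is bounded, continuous, monotone and nonconstant. The initial law is $\mu_0=\mathcal N(a,\sigma^2)$, where $a\notin(\inf h,\sup h)$.

Choose $R\ge1$ with $|a|\le R$ and $|h|\le R$. Then $\mu_t=g_\sigma*\rho_t$, where $\rho_0=\delta_a$ and $\rho_{t+1}=h_*\mu_t$ are supported in $[-R,R]$. For Section 6, we also introduce a deterministic setting.

**(Det)** $\mathcal X=\mathbb R$, $\sigma=0$ and $\mu_t=\rho_t=\delta_{x_t}$. The orbit $\{x_t\}\subseteq[-R,R]$ is infinite, and $h$ agrees on it with no affine map.

In both settings, put $s^2=1+\sigma^2$. The next two lemmas bound the resolution of $\mathcal E_n$ from below and from above.

**Lemma 14.** *Assume (Mon). Let $f$ be a bounded real Borel function with $\mu_t(f)=0$ for $t<n$. Then the entire function $F=g_\sigma*f$ has at least $n$ distinct zeros in $[-R,R]$. If $\sigma\sqrt n\ge12R$, then*
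$$|F(z)|\le\|f\|_\infty\Big(\frac{2(|z|+R)}{\sigma\sqrt n}\Big)^n\qquad(z\in\mathbb C,\ |z|\le\sigma\sqrt n).\tag{11}$$

**Lemma 15.** *Assume (Mon) or (Det). There is $C$ such that, for all $n\ge1$, all $\rho\in\operatorname{Span}\{\rho_0,\dots,\rho_n\}$ and all entire $\psi$,*
$$|\rho(\psi)|\le C\sqrt{n!}\,\|g_s*\rho\|_\infty\max_{|z|\le C}|\psi(z)|,\tag{12}$$
$$|\rho(\psi)|\le e^{Cn}\,\|g_s*\rho\|_\infty\max_{|z|\le C\sqrt n}|\psi(z)|.\tag{13}$$

**Theorem 16.** *Assume (Mon), let $k$ be any kernel as in Section 2, and let $D=D_2$.*

1. *We have $r_S(x)\le CS^{-1/2}$ for $|x|\le\sigma\sqrt S/12$. Hence $K_S$ converges to $K$.*
2. *If $h$ is $\alpha$-Hölder, $0<\alpha\le1$, then*
$$\sup_{|x|\le\sigma\sqrt S/12}\|K_S\phi(x)-K\phi(x)\|_k\le CS^{-\alpha/2}.$$
3. *For such $h$, there are $c,L>0$ with the following property. For every $S$ and $x$, some Markov kernel $p'$ generates the same $\mu_0,\dots,\mu_S$, satisfies $\|p'(y,\cdot)-p'(y',\cdot)\|_{\rm TV}\le L|y-y'|^\alpha$, and has*
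$$\|K'\phi(x)-K\phi(x)\|_k\ge cS^{-\alpha/2}.$$
*Thus every estimator based on these data has error at least $cS^{-\alpha/2}/2$ at $x$ for one of $p$ and $p'$.*

**Proof.** *Part 1.* Put $\Omega=\sqrt S/(12\sigma)$. Since $r_S\le1$, we may assume $\Omega\ge1$ and $\sigma\sqrt S\ge12R$. The function $\chi(u)=(\sin(u/4)/(u/4))^4$ is the characteristic function of a law on $[-1,1]$. Define a probability measure by
$$\nu(dy)=Z^{-1}\chi(\Omega(y-x))\,g_\sigma(y-x)\,dy.$$
Then $Z\ge c/\Omega$, and $D_2(x,\nu)\le C/\Omega$ because $\int|u|\chi(u)\,du<\infty$.

Let $f$ be real, with $|f|\le1$ and $\mu_t(f)=0$ for $t<S$. For $|u|\le\Omega$,
$$\int f(y)e^{iu(y-x)}g_\sigma(y-x)\,dy=e^{-\sigma^2u^2/2}\,(g_\sigma*f)(x+i\sigma^2u).$$
Since $|x+i\sigma^2u|+R\le\sigma\sqrt S/4$, inequality (11) bounds this by $2^{-S}$ in modulus. Averaging over $u$ gives $|\nu(f)|\le2^{-S}/Z$. By $L^1$–$L^\infty$ duality, $\nu$ is within $2^{-S}/Z$ of the real span of $\mu_0,\dots,\mu_{S-1}$. Now (5) yields $r_S(x)\le C/\Omega+C\Omega2^{-S}\le CS^{-1/2}$.

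*Part 2.* We have $\|p(y,\cdot)-p(x,\cdot)\|_{\rm TV}\le\min\{2,|h(y)-h(x)|/\sigma\}$. Apply (7) with $\omega(r)=Cr^\alpha$.

*Part 3.* Now put $\Omega=A\sqrt S$ with $A\ge1$, and $f_0(y)=\cos(\Omega(y-x))$. Then $g_\sigma*f_0=e^{-\sigma^2\Omega^2/2}f_0$. For real $\mu=g_\sigma*\rho\in\mathcal E_S$, inequality (13) gives
$$|\mu(f_0)|\le e^{(C+CA-\sigma^2A^2/2)S}\,\|g_1*\mu\|_\infty\le\tfrac12\|g_1*\mu\|_\infty,$$
once $A$ is a sufficiently large constant. By the Hahn-Banach and Riesz theorems, there is a real measure $\beta$ with $\|\beta\|_{\rm TV}\le1/2$ such that $f=f_0-g_1*\beta$ is annihilated by $\mathcal E_S$.

This function satisfies $|f|\le2$ and $f(x)\ge1/2$, and it is $2\Omega$-Lipschitz. Hence $|f(y)-f(y')|\le4\Omega^\alpha|y-y'|^\alpha$. With $\zeta$ as in (10), take
$$p'(y,\cdot)=p(y,\cdot)+\tfrac12\Omega^{-\alpha}f(y)\zeta.\qquad∎$$

## 6. Connection to Existing Methods

We first show that the two Arnoldi methods fail on the systems of Theorem 16. They also fail in the deterministic Gaussian-kernel example that motivated the shift-invert method. Other bandwidths reduce to the one below by rescaling.

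**Theorem 17.** *Assume (Mon) or (Det), and let $k(x,y)=e^{-(x-y)^2/2}$. Then $P_S\to I$ strongly, and (H2) holds whenever $|\gamma|>1$. Nevertheless, let $A_S$ be the Arnoldi approximations, or the shift-invert Arnoldi approximations with any fixed $\gamma\in\mathbb C$ for which they are defined for all large $S$. Then there is $\mu\in\mathcal P(\mathbb R)$ such that*
$$\limsup_{S\to\infty}\|A_S\Phi\mu-K\Phi\mu\|_k^{1/S}>1.$$

The measure $\mu$ comes from the uniform boundedness principle, and we do not claim that it is a point mass. It is known that, for deterministic systems and the Gaussian kernel, boundedness of $K$ forces $h$ to be affine (Ikeda et al., 2019; Gonzalez et al., 2021; Colbrook et al., 2026). Ishikawa et al. (2024) note that this suggests the failure of untruncated projections. Unboundedness alone, however, does not imply divergence on the domain of $K$.

The work closest to ours, besides Hashimoto et al. (2020), is the further convergence analysis of the same two methods by Hashimoto and Nodera (2021). There, unbounded operators are again handled through a resolvent. The results of Korda and Mezić (2018) and Köhne et al. (2025) for extended dynamic mode decomposition use boundedness. Ishikawa et al. (2024) approximate $K$ on finite-dimensional invariant subspaces at a fixed point, and Boullé et al. (2025) compute spectral quantities. Both allow unbounded operators but assume a densely defined Koopman operator, which amounts to closability of $K$. Theorem 9 has no such assumption.

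Regression estimators of conditional mean embeddings can be consistent without boundedness (Li et al., 2022), but they use paired observations of consecutive states. Our methods use only the marginals. Karimi and Georgiou (2020) fit parametric maps to such data. Uniqueness from measure-valued data is studied by Botvinick-Greenhouse and Yang (2026) and, for the marginals of a stochastic differential equation, in arXiv:2612.19814.

Several ideas in our proofs are classical:

- Minimizing a residual over a compact set is Ivanov's (1962) method of quasi-solutions. Lemma 2 plays the part of compactness here.
- Seidman (1980) showed that unconstrained projection can fail for ill-posed problems. Aspri et al. (2020) study this for operators known only through training pairs.
- Markov constraints were used in dynamic mode decomposition by Huang and Vaidya (2018), and inequality (9) is an estimate of Korovkin type.
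- The zero counting behind Lemmas 14 and 15 follows Karlin's (1964, 1968) treatment of totally positive chains started at a boundary.
- Proposition 13 uses the eigenvector test of Hautus (1969).

## 7. Conclusion and Future Work

We obtained convergent Krylov approximations of unbounded Perron-Frobenius operators with neither a resolvent nor a stability assumption. We verified the remaining condition for nonlinear systems with Gaussian noise, and found the optimal rate for a class on which both Arnoldi methods diverge. The price is a convex minimization for each state, in place of a single matrix.

Our rates concern exact distributions, and for finite samples we proved only consistency. Our lower bounds range over Markov kernels, so they leave room for faster methods that exploit additive noise with a known law. Finite-sample rates, and an explicit criterion for $r_S(x)\to0$ for non-monotone maps, remain open.

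## Appendix A. Proofs

### Proof of Lemma 2

If $\nu_n\to\nu$ weakly, then $\nu_n\otimes\nu_n$ and $\nu_n\otimes\nu$ converge weakly to $\nu\otimes\nu$. Integrating $k$ gives $\|\Phi\nu_n-\Phi\nu\|_k\to0$. Norm convergence implies weak convergence in $\mathcal H_k$. The latter gives $\nu_n(f)\to\nu(f)$ on $\mathcal H_k$, and hence on $C_0(\mathcal X)$ by density. Vague convergence of probability measures to a probability measure is weak convergence. ∎

### Proof of Lemma 3

For $f$ in the domain of $K^*$, we have $\langle f,m(x)\rangle_k=(K^*f)(x)$, which is a function in $C_0(\mathcal X)$. If these $f$ are dense, then $m$ is weakly continuous, and Lemma 2 gives part 1.

For part 2, choose $|x_n|\to\infty$ with $h(x_n)\to b$. Then $m(x_n)$ converges to the embedding $u\ne0$ of the law of $b+\xi_0$. The identity above shows that the domain of $K^*$ is orthogonal to $u$.

For part 3, the map $\mu\mapsto(\Phi\mu,K\Phi\mu)$ is a continuous bijection of $\mathcal M(\mathcal X)$ onto the graph of $K$. If the graph is closed, the open mapping theorem makes $\mathcal M(\mathcal X)$ reflexive. For infinite $\mathcal X$, this is impossible because $\mathcal M(\mathcal X)$ contains $\ell^1$. ∎

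### Proof of Lemma 5

The first line of (4) follows from the hypothesis, sequential compactness and the continuity of $m$. Let $T_S$ be the action of $p_S$ on measures, and let $\nu_S\to\nu$ weakly in $\mathcal P(\mathcal X)$. The $\nu_S$ are tight and $\|m_S-m\|_k\le2$, so
$$\|\Phi T_S\nu_S-\Phi T\nu_S\|_k\le\int\|m_S-m\|_k\,d\nu_S\to0.$$
Also $T\nu_S\to T\nu$ weakly, since $p$ is Feller. By Lemma 2, $T_S\nu_S\to T\nu$ weakly. Induction gives $T_S^j\nu\to T^j\nu$ weakly for every $j$. Lemma 2 and linearity give the second line of (4). ∎

### Proof of Proposition 13

Write $\mu_t^h$ for the laws generated by a bounded Borel map $h$. Fix a real $u\in L^1$ and $\epsilon>0$. Let $\mathcal U$ be the set of such maps for which $u$ is at distance less than $\epsilon$ from $\operatorname{Span}\{\mu_t^h:t\ge1\}$. We have
$$\|\mu_{t+1}^{h'}-\mu_{t+1}^h\|_{\rm TV}\le\|\mu_t^{h'}-\mu_t^h\|_{\rm TV}+\sigma^{-1}\int|h'-h|\,d\mu_t^h.$$
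Let $\lambda$ be the sum of $\mu_0$ and Lebesgue measure. It follows that
$$h\in\mathcal U\text{ and }h_i\to h\text{ boundedly, }\lambda\text{-a.e.}\quad\Longrightarrow\quad h_i\in\mathcal U\text{ for large }i.\tag{14}$$
In particular, $\mathcal U\cap C_b$ is open. We prove that it is dense. Fix $h\in C_b$ and $\eta>0$.

*A step function near $h$.* Choose a maximal $\eta$-separated subset $\{y_i\}$ of $h(\mathbb R^d)$, and partition $\mathbb R^d$ according to the $y_i$ nearest to $h(x)$. There are finitely many cells, and each has nonempty interior.

The translates $g_\sigma(\cdot-b)$ with $|b-y_1|<\eta$ span a dense subspace of $L^1$. Indeed, if $f\in L^\infty$ annihilates them, then $g_\sigma*f=0$ by analyticity, so $f=0$. By splitting the first cell, we therefore obtain a Borel partition $B_1,\dots,B_n$, $n\ge2$, into sets of positive Lebesgue measure, and points $\mathbf b=(b_1,\dots,b_n)$, such that $h_{\mathbf b}=\sum_jb_j1_{B_j}$ satisfies
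$$\|h_{\mathbf b}-h\|_\infty<2\eta,\qquad\operatorname{dist}\big(u,\operatorname{Span}\{g_\sigma(\cdot-b_j)\}_j\big)<\epsilon.\tag{15}$$
Both inequalities persist under small changes of $\mathbf b$.

*A perturbation of its values.* Put $\Gamma_i=g_\sigma*1_{B_i}$, $\mathbf G=(\Gamma_i(b_j))_{i,j}$ and $\mathbf e=(\mu_0(B_i))_i$. Then
$$\mu_{t+1}^{h_{\mathbf b}}=\sum_j(\mathbf G^t\mathbf e)_j\,g_\sigma(\cdot-b_j).$$
Hence $h_{\mathbf b}\in\mathcal U$ if (15) holds and $\Theta(\mathbf b)=\det[\mathbf e,\mathbf{Ge},\dots,\mathbf G^{n-1}\mathbf e]$ is nonzero. The function $\Theta$ is entire on $\mathbb C^{dn}$, and we claim that $\Theta\not\equiv0$.

If $\Theta(\mathbf b)=0$, the annihilator of the vectors $\mathbf G^t\mathbf e$ is a nonzero $\mathbf G^{\mathsf T}$-invariant subspace. So there are $\mathbf v\ne0$ and $z\in\mathbb C$ with
$$\mathbf v^{\mathsf T}\mathbf e=0,\qquad\sum_iv_i\Gamma_i(b_j)=zv_j\quad(j=1,\dots,n).\tag{16}$$
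The pairs $([\mathbf v],z)$ with $\mathbf v^{\mathsf T}\mathbf e=0$ form the complex manifold $\mathbb P^{n-2}\times\mathbb C$, of dimension $n-1$. Since the entries of $\mathbf e$ sum to $1$, such a $\mathbf v$ is not a constant vector. Gaussian convolution is injective on $L^\infty$, so $\sum_iv_i\Gamma_i$ is nonconstant.

For fixed $([\mathbf v],z)$, the solutions $\mathbf b$ of (16) thus form an analytic set of dimension at most $n(d-1)$. The dimension of an analytic set is at most that of the base plus the largest fiber dimension (see Chirka, 1989). The set of all solutions $([\mathbf v],z,\mathbf b)$ therefore has dimension at most $nd-1$, and its projection to $\mathbb C^{dn}$ has measure zero. This proves the claim.

*Conclusion.* A nonzero entire function is nonzero on a dense set of real points. We may thus assume that (15) holds and $h_{\mathbf b}\in\mathcal U$. By Lusin's theorem, $h_{\mathbf b}-h$ is a $\lambda$-a.e. limit of continuous maps bounded by $2\eta$. By (14), $\mathcal U$ contains a continuous map within $2\eta$ of $h$.

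Apply Baire's theorem with a countable dense set of $u$ and with $\epsilon=1,1/2,\dots$. For the resulting $h$, the uniform law on any small ball around $x$ lies in the closed span of the data. Hence $r_S(x)\to0$ by (5), and Theorem 9 applies. ∎

### Proof of Lemma 14

Say that a real measure $\lambda$ has *at most $r$ sign changes* if $q\lambda\ge0$ for some nonzero real polynomial $q$ of degree at most $r$ with only real roots. We use the variation-diminishing property of the Gaussian:

**(V)** If $\lambda\ne0$ has compact support or a bounded density, and has at most $r$ sign changes, then $g_\sigma*\lambda$ has at most $r$ distinct real zeros.

To verify (V), we may assume $q\lambda\ne0$. Otherwise $\lambda$ is carried by at most $r$ atoms, and we replace $q$ by a polynomial whose roots are all but one of them. Up to rescaling, the zeros in question are those of $L(x)=\int e^{xy}g_\sigma(y)\,d\lambda(y)$. We have $q(d/dx)L>0$. By Rolle's theorem, each linear factor of $q(d/dx)$ removes at most one zero, and (V) follows.

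We prove the statement on zeros by induction on $n$. The cases $n=0$ and $F\equiv0$ are trivial. Otherwise, $F(a)=\mu_0(f)=0$. The function $Uf=F\circ h$ is annihilated by $\mu_t$ for $t<n-1$, so $g_\sigma*(F\circ h)$ has at least $n-1$ zeros.

Let $y_1,\dots,y_r$ be the points of $(\inf h,\sup h)$ where $F$ changes sign, and choose $z_i$ with $h(z_i)=y_i$. By monotonicity, $F(h(x))\prod_i(x-z_i)$ has one sign. Moreover, the continuous function $F\circ h$ is not identically zero, because the range of $h$ contains an interval. By (V), $r\ge n-1$. Together with $a$, the $y_i$ give $n$ distinct zeros.

Finally, $|F(z)|\le\|f\|_\infty e^{(\operatorname{Im}z)^2/(2\sigma^2)}$. Divide $F$ by $n$ linear factors corresponding to these zeros, and use the maximum principle on $|z|\le\sigma\sqrt n$. This gives
$$|F(z)|\le\|f\|_\infty\,e^{n/2}\Big(\frac{|z|+R}{\sigma\sqrt n-R}\Big)^n.$$
Since $12\sqrt e/11<2$, we obtain (11). ∎

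### Proof of Lemma 15

By taking real and imaginary parts and scaling, we may assume that $\rho=\sum_{t\le n}c_t\rho_t$ has real coefficients and that $w=g_s*\rho$ satisfies $\|w\|_\infty\le1$.

*Sign changes.* We show that $\rho$ has at most $n$ sign changes, with the roots of $q$ in $[-R,R]$. Under (Det), take $q(y)=\pm\prod_{t<n}(y-x_t)$. Under (Mon), use induction from the trivial case $n=0$. Write
$$\rho=c_0\delta_a+h_*(g_\sigma*\rho'),\qquad\rho'=\sum_{t<n}c_{t+1}\rho_t.$$
By (V), the function $g_\sigma*\rho'$ is zero or changes sign at no more than $n-1$ points $z_i$. Since $h$ is monotone and $y-a$ has one sign on its range, $q(y)=\pm(y-a)\prod_i(y-h(z_i))$ is as required.

*Moments.* Put $\tau^2=s^2+1$, $d\tilde\rho=g_\tau\,d\rho$ and $M_j=\int y^j\,d\tilde\rho$. Then
$$\sum_{j\ge0}\frac{M_jz^j}{\tau^{2j}j!}=e^{z^2/(2\tau^2)}(g_1*w)(z),$$
which has modulus at most $e^{|z|^2}$. Cauchy's estimate on $|z|=\sqrt j$ gives $|M_j|\le(e\tau^2)^j\sqrt{j!}$.

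For $j>n$ we improve this bound. Let $y_1,\dots,y_r$, $r\le n$, be the roots of $q$, and put $q_i(y)=\prod_{l\le i}(y-y_l)$. Newton's interpolation formula reads
$$y^j=\sum_{i<r}a_iq_i(y)+a_r(y)q_r(y).$$
The divided differences satisfy $|a_i|\le\binom jiR^{j-i}$ on $[-R,R]$ for $i\le r$. With $M=\max_{i\le n}|M_i|$, we have $|\tilde\rho(q_i)|\le(1+R)^iM$. Since $q_r\tilde\rho$ has one sign, we also have $|\tilde\rho(a_rq_r)|\le\sup_{[-R,R]}|a_r|\cdot|\tilde\rho(q_r)|$. Summing gives $|M_j|\le(1+2R)^jM$. Therefore, with $C_0=(1+2R)e\tau^2$,
$$|M_j|\le C_0^j\sqrt{\min\{j,n\}!}\qquad(j\ge0).$$

*Conclusion.* Expand $\psi/g_\tau=\sum_j\psi_jy^j$, so that $\rho(\psi)=\sum_j\psi_jM_j$. Cauchy's estimate for $\psi_j$ on $|z|=2C_0$ gives (12). The estimate on $|z|=2C_0\sqrt n$, with $\min\{j,n\}!\le n^j$, gives (13). ∎

### Proof of Theorem 17

*Density.* Under (Mon), Lemma 14 shows that a bounded continuous function annihilated by every $\mu_t$ is zero. Thus $\bigcup_S\mathcal V_S$ is dense. If $u$ is orthogonal to every $(\gamma I-K)\mathcal V_S$, the same fact gives $Uu=\bar\gamma u$. For $|\gamma|>1$, comparison of supremum norms gives $u=0$.

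Under (Det), the two orthogonality conditions read $u(x_t)=0$ and $u(x_{t+1})=\bar\gamma u(x_t)$. As $u$ is bounded, the second implies the first when $|\gamma|>1$. Since $u$ is entire and the orbit has an accumulation point, $u=0$.

*Reduction to interpolation.* Suppose that the divergence statement is false. For every $\epsilon>0$, the uniform boundedness principle applies to the maps $e^{-\epsilon S}A_S\Phi$ on $\mathcal M(\mathbb R)$. Hence $\sup_x\|A_S\phi(x)\|_k\le e^{o(S)}$.

For the Arnoldi method, put $\gamma=0$ and $Y_n=A_{n+1}$. For the shift-invert method, put $Y_n=A_n-\gamma Q_nQ_n^*$. In both cases, using (2) in the second, we have $Y_nz=(K-\gamma I)z$ on $\mathcal V_n$, and $Y_n^*$ has range in $\mathcal V_{n+1}$.

Fix $u\in\mathcal H_k$, and put $f=Uu-\bar\gamma u$ and $w_n=Y_n^*u$. Since $w_n(x)=\langle u,Y_n\phi(x)\rangle_k$, for large $n$ we have
$$w_n\in\mathcal V_{n+1},\qquad\|w_n\|_\infty\le e^{o(n)},\qquad\mu_t(f-w_n)=0\quad(t<n).\tag{17}$$
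Let $\Pi=e^{x^2/(2s^2)}f$ and $\Pi_n=e^{x^2/(2s^2)}w_n$. We can write $w_n=g_s*\rho$ with $\rho$ as in Lemma 15, and then $\Pi_n(x)=\int e^{xy/s^2}g_s(y)\,d\rho(y)$. By (12),
$$|\Pi_n^{(l)}(x)|\le C^{n+l}\sqrt{n!}\,e^{C|x|}\qquad(l\ge0).\tag{18}$$
Here and below, constants may depend on $u$ and $\gamma$.

Let $\mathcal O$ be the orbit under (Det), and $\mathbb R$ under (Mon). We show that $\Pi$, and hence $Uu$, agrees on $\mathcal O$ with an entire function of order at most $2$.

*The case (Det).* By (17), $\Pi$ and $\Pi_n$ have the same divided difference at $x_0,\dots,x_{n-1}$. By (18), its modulus is at most
$$\max_{[-R,R]}|\Pi_n^{(n-1)}|/(n-1)!\le C^n/\sqrt{n!}.$$
The Newton series of $\Pi$ is therefore dominated by $\sum_jC^{j+1}(|z|+R)^j/\sqrt{j!}$. Its sum is the required entire function.

*The case (Mon).* For $\beta>0$, let $N_\beta=\mathcal N(0,1/\beta)$. The Hermite polynomials $\mathrm{He}_j(\sqrt\beta x)/\sqrt{j!}$ form an orthonormal basis of $L^2(N_\beta)$. If all derivatives of $\Psi$ grow at most exponentially, integration by parts shows that its $j$th coefficient is
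$$N_\beta(\Psi^{(j)})/\sqrt{\beta^jj!}.\tag{19}$$
Put $\kappa=\sigma^{-2}+s^{-2}$, which exceeds $2s^{-2}$. Choose $\beta$, $\theta$ and $\eta>0$ such that
$$2s^{-2}<\beta<\kappa,\qquad\beta/\kappa<\theta<1,\qquad\lambda:=\frac{\beta}{\kappa\theta}(1-\theta)^{-2\eta}<1.$$
Then $\Pi,\Pi_n\in L^2(N_\beta)$ and $N_\kappa\le CN_\beta$. Let $a_j$ and $a_{j,n}$ be the coefficients of $\Pi$ and $\Pi_n$ in $L^2(N_\kappa)$. Let $b_{l,n}$ be those of $\Pi_n$ in $L^2(N_\beta)$. Given a large $j$, take $n=\lceil(1+\eta)j\rceil$.

The generating function of the Hermite polynomials gives
$$\sum_{i\ge0}(a_i-a_{i,n})\frac{z^i}{\sqrt{i!}}=\sigma\sqrt\kappa\;e^{(\sigma^2\kappa-1)z^2/2}\,\big(g_\sigma*(f-w_n)\big)(\sigma^2\sqrt\kappa\,z).$$
Apply (11) to the real and imaginary parts of $f-w_n$, and use Cauchy's estimate on $|z|=1$. We get
$$|a_j-a_{j,n}|\le C^n\sqrt{j!}\,n^{-n/2}\le C^nn^{-\eta j/2},\tag{20}$$
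which decays faster than any exponential in $j$.

Next, (19), the Cauchy-Schwarz inequality and Parseval's identity give
$$|a_{j,n}|^2\le\frac{C}{\kappa^jj!}\|\Pi_n^{(j)}\|_{L^2(N_\beta)}^2=C\Big(\frac\beta\kappa\Big)^j\sum_{l\ge j}\binom lj|b_{l,n}|^2.\tag{21}$$
We use $\binom lj\le\theta^{-j}(1-\theta)^{-(l-j)}$. By (17), $\sum_l|b_{l,n}|^2\le e^{o(j)}$, so the terms with $l\le(1+2\eta)j$ contribute at most $\lambda^je^{o(j)}$ to (21).

For the other terms we have $l-n\ge cl$. By (18) and (19),
$$|b_{l,n}|^2\le C^{n+l}\,n!/l!\le C^{2l}/\lfloor cl\rfloor!.$$
Their contribution to (21) therefore decays faster than any exponential. Together with (20), this shows that $|a_j|\le C\lambda_1^j$ for some $\lambda_1<1$.

For a standard normal variable $Z$, we have $\mathrm{He}_j(z)=\mathbb E(z+iZ)^j$ and $\mathbb E|Z|^l\le\sqrt{l!}$. The binomial theorem and the Cauchy-Schwarz inequality then give, for every $\epsilon>0$,
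$$\frac{|\mathrm{He}_j(z)|}{\sqrt{j!}}\le\sum_{l\le j}\binom jl^{1/2}\frac{|z|^l}{\sqrt{l!}}\le(1+\epsilon)^{j/2}e^{|z|^2/(2\epsilon)}.$$
Choose $\epsilon$ with $\lambda_1\sqrt{1+\epsilon}<1$. The Hermite series of $\Pi$ then converges to an entire function of order at most $2$. By continuity, it equals $\Pi$ on all of $\mathbb R$.

*The contradiction.* Apply the above to $u=\phi(b)$ for $b\in\mathbb Z$. We obtain entire functions $G_b$ of order at most $2$ with
$$G_b(x)=s^{-1}e^{-(h(x)-b)^2/(2s^2)}\qquad(x\in\mathcal O).$$
The meromorphic function $E=e^{1/(2s^2)}G_1/G_0$ equals $e^{h/s^2}$ on $\mathcal O$. By the identity theorem, $G_b=e^{-b^2/(2s^2)}G_0E^b$ for all $b\in\mathbb Z$. Letting $b\to\pm\infty$ shows that $E$ has no poles and no zeros.

As an entire quotient of functions of finite order, $E$ has finite order. By Hadamard's theorem, it is the exponential of a polynomial. Taking absolute values, we find that $h$ agrees on $\mathcal O$ with a real polynomial $h_0$. Then $G_0=s^{-1}e^{-h_0^2/(2s^2)}$, and the bound on its order forces $\deg h_0\le1$. This contradicts both (Det) and (Mon). ∎
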